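# The trade-off between terms and inner products in exact vector extrapolation

Claude

*Autonomous unpublished manuscript*

*Abstract*

Consider a linear iteration in $\mathbb R^p$ whose minimal polynomial for the initial residual has degree $k$. The ($s$-$\beta$)-algorithm of Jbilou and Sadok finds its fixed point from $s_0,\dots,s_{k+1}$ with $k(k+3)/2$ inner products. We study how far this count can be lowered when $s_0,\dots,s_{k+r}$ are available, $1\le r\le k$. For almost all data, $k^2/(r+1)+2k$ inner products with prescribed, linearly independent test vectors suffice. Among methods with such test vectors, this is asymptotically optimal when $r=o(k^{1/6})$. If $p\ge k^2/(r+1)+2k$, no adaptive choice of inner products, including those between the terms, uses fewer than $\frac12(k^2/(r+1)+k)$. Both lower bounds apply to measurable methods that are exact on a set of positive measure. An example shows that test vectors computed from the data improve the constant $1/(r+1)$ for every fixed $r\ge2$.

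*Keywords:* Polynomial extrapolation methods, ($s$-$\beta$)-algorithm, inner products, finite termination, lower bounds.

## 1. Introduction and notations

The polynomial extrapolation methods MPE [2], RRE [6] and MMPE [1,12] recover the fixed point of a linear iteration from $s_0,\dots,s_{k+1}$, where $k$ is the degree of the minimal polynomial for the initial residual. Jbilou and Sadok [8] put the three methods in a common form and gave a sufficient condition for quadratic convergence on nonlinear systems. They also introduced the ($s$-$\beta$)-algorithm for MMPE. Their recursion [8, (2.9)] evaluates $k(k+3)/2$ inner products, although the determinants defining MMPE contain $k(k+1)$.

Further terms can replace inner products. Brezinski's topological Shanks transformation [1] uses $s_0,\dots,s_{2k}$ and only $2k$ inner products. Intermediate choices appear in the block Wiedemann algorithm [4], in ML($k$)BiCGSTAB [15] and in IDR($s$) [13]. With $m$ test vectors they need about $k/m$ extra terms and of the order of $mk$ inner products.

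The closest lower bound that we know is Rabin's [10]: about $k^2/2$ scalar products with the rows are needed to solve $k$ linear equations without structure. This corresponds to having no extra term. Quadratic bounds for bilinear queries over finite fields are given in [3,11]. The bounds in [5,14] count matrix-vector products and leave inner products free, and the Faber–Manteuffel theorem [7] concerns recurrences of a given form. Extra terms make the equations redundant and give them a block Hankel structure, and we know of no lower bound on inner products that accounts for this.

Suppose that $s_0,\dots,s_{k+r}$ are available. In Section 2 we extend the elimination behind the ($s$-$\beta$)-algorithm and obtain the count $k^2/(r+1)+2k$. In Section 3 we show that, in large dimension, no method saves more than a factor $4$, or $2+o(1)$ if $r=o(k)$. In Section 4 we prove that the constant $1/(r+1)$ is sharp for prescribed test vectors when $r=o(k^{1/6})$, and that this fails for computed test vectors. The contribution lies in the case $r\ge2$.

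We work over the reals, in exact arithmetic, with $1\le r\le k\le p$. The Euclidean inner product is $(\cdot,\cdot)$, the space of polynomials of degree less than $d$ is $P_d$, and $\alpha_+=\max(\alpha,0)$.

Let $s_{i+1}=G(s_i)$, where $G$ is affine with linear part $J$ and $I-J$ is regular. Let $s$ be the fixed point. We put
$$u_i=s_{i+1}-s_i=J^iu_0,\qquad u(f)=f(J)u_0 .$$
Let $c$ be the monic minimal polynomial of $J$ for $u_0$, of degree $k$, and let $U=(u_0,\dots,u_{k-1})$. All the $u_i$ are polynomial functions of $x=(c,U)$, which ranges over the open set
$$X=\{(c,U):\ c(1)\ne0,\ \operatorname{rank}U=k\}\subset\mathbb R^{k+pk}.$$
Every $x\in X$ occurs: let $Ju_i=u_{i+1}$ for $i<k$, and let $J=0$ on the orthogonal complement of the range of $U$. Measure on $X$ is Lebesgue measure.

A *method of cost $q$* evaluates successively $q$ inner products
$$\bigl(y+u(f),\ y'+u(g)\bigr),\qquad y,y'\in\mathbb R^p,\quad f,g\in P_{k+r},\tag{1.1}$$
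and returns $\hat s=s_0+u(f_*)$ with $f_*\in P_{k+r}$. Thus $\hat s$ is an affine combination of $s_0,\dots,s_{k+r}$. Each choice of $y,y',f,g$ and $f_*$ is an arbitrary Borel function of the values obtained before. Scalar operations and linear combinations of vectors are free.

A method is *linear* if all its inner products have the form $(y,u(f))$. It has *prescribed test vectors* if, moreover, $y$ always belongs to a fixed basis $y_1,\dots,y_p$. The index of $y$ and the polynomial $f$ may still be chosen adaptively. The ($s$-$\beta$)-algorithm has prescribed test vectors, while MPE and RRE are not linear.

A method is *exact* at $x$ if $\hat s=s$. Since $G(\hat s)-\hat s=u(1-(1-z)f_*)$, this means that
$$c\ \text{ divides the nonzero polynomial }\ 1-(1-z)f_*(z).\tag{1.2}$$

## 2. An extension of the ($s$-$\beta$)-algorithm

Let $m=\lceil k/r\rceil$. For $1\le l\le m$ put $r_l=\min(r,\,k-(l-1)r)$ and $\varphi_l(f)=(y_l,u(f))$. The polynomial $c$ satisfies the $k$ equations
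$$\varphi_l(z^ic)=0,\qquad 1\le l\le m,\quad 0\le i<r_l .$$
Let $M$ be the $k\times k$ matrix $(\varphi_l(z^{i+j}))$, with rows $(l,i)$ and columns $0\le j<k$. As in Purcell's vector method [9], we evaluate each equation only on the solutions of the preceding ones.

**Algorithm.** Set $C_0=P_{k+1}$. For $l=1,\dots,m$:

- evaluate $\varphi_l$ on a basis of $\operatorname{span}\{z^if:\ f\in C_{l-1},\ 0\le i<r_l\}$;
- set $C_l=\{f\in C_{l-1}:\ \varphi_l(z^if)=0\text{ for }0\le i<r_l\}$.

Return $\sum c_is_i/\sum c_i$, where $\sum c_iz^i$ spans $C_m$.

For $r=1$, the vectors $\beta_l^{(0)},\dots,\beta_l^{(k-l)}$ of [8] are generically the images under $u$ of a basis of $C_l$. With these bases we recover the inner products of the ($s$-$\beta$)-algorithm.

**Property 1.** *The matrix $M$ is regular for almost every $x$. When it is regular, the algorithm is exact and evaluates at most $k^2/(r+1)+2k$ inner products.*

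**Proof.** The determinant of $M$ is a polynomial in $x$. For fixed $c$, the restrictions of the $\varphi_l$ to $P_k$ are arbitrary as $U$ varies over all matrices. Let $\varphi(f)$ be the coefficient of $z^{k-1}$ in the remainder of $f$ modulo $c$, and take
$$\varphi_l(f)=\varphi(z^{(l-1)r}f).\tag{2.1}$$
Then $M$ has ones on its antidiagonal and zeros above it. Hence $\det M\not\equiv0$.

Let $M$ be regular. Then $\dim C_l=k+1-lr$ for $l<m$, and $C_m$ is spanned by $c$. The residual of the output is $u(c)/c(1)=0$.

The space used at step $l+1$ is spanned by $r_{l+1}(k+1-lr)$ polynomials. It also lies in $P_{k+r_{l+1}}$ and is annihilated by the independent forms $\varphi_1,\dots,\varphi_l$. Its dimension is therefore at most $r_{l+1}+\gamma(l)$, where
$$\gamma(t)=\min\{k-t,\ r(k-rt)\}.$$
This function decreases, and its two branches agree at $t=k/(r+1)$. The total is at most
$$k+\gamma(0)+\int_0^{k/r}\gamma(t)\,dt=2k+\frac{k^2}{r+1}.\qquad\square$$

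## 3. A lower bound for all methods

We represent inner products by polynomials. Let $e=(a,F)$, where $a(z)=\sum a_iz^i$ has coefficients in $\mathbb R^p$ and $F(z,w)=\sum F_{ij}z^iw^j$ is symmetric. Put
$$\langle e,x\rangle=\sum_i(a_i,u_i)+\sum_{i,j}F_{ij}(u_i,u_j).$$
Up to a known constant, (1.1) is of this form, with degrees less than $k+r$ in each variable. Let $\pi e$ be the remainder of $e$ modulo $c(z)$ and $c(w)$. Then $\langle\pi e,x\rangle=\langle e,x\rangle$.

Let $\mathcal H$ be the space of pairs $h=(a,b)$, where $a$ is a vector polynomial of degree less than $r$, and $b(z,w)$ has degree less than $r$ in $z$ and less than $k+r$ in $w$. For a polynomial $\xi$ put
$$\xi\circ h=\bigl(\xi(z)a(z),\ \xi(z)b(z,w)+\xi(w)b(w,z)\bigr).$$
For $e$ of degrees less than $k+r$, division by $c$ followed by symmetrization shows that
$$\pi e=0\iff e=c\circ h\ \text{ for some }h\in\mathcal H.\tag{3.1}$$
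For linear methods we take $F=0$ and $b=0$ throughout.

The theorem rests on two lemmas. The first says that a method can obtain an equation for $c$ only by evaluating it in all directions in which $c$ is still undetermined.

**Lemma 2.** *Let a method of cost $q$ be exact on a set of positive measure. Assume that it is linear or that $p\ge k+2q$. Then there are $x\in X$, with coordinates algebraically independent over $\mathbb Q$, and $h_1,\dots,h_k\in\mathcal H$ with the following properties. The forms $\omega_j(\xi)=\langle\xi\circ h_j,x\rangle$ are linearly independent on $P_k$, and*
$$q\ \ge\ k+\dim\sum_{j=1}^k\pi(T_j\circ h_j),\qquad T_j=\{\xi\in P_k:\ \omega_i(\xi)=0\text{ for }i<j\}.\tag{3.2}$$
*If the test vectors are prescribed, one can take $h_j=(f_jy_{l(j)},0)$ with $f_j\in P_r$.*

**Proof.** (a) *Choice of the answers.* Let $S$ be the Borel set of points with algebraically independent coordinates at which the method is exact. It has positive measure. We construct connected analytic manifolds $X_0\supset\dots\supset X_q$ such that:

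- the first $t$ inner products $e_1,\dots,e_t$ and their values are the same at all points of $X_t$;
- $X_t$ is open in a common level set of the $\langle e_i,\cdot\rangle$, $i\le t$, and its tangent spaces are the common kernels of their differentials;
- $S\cap X_t$ has positive measure in $X_t$ (counting measure in dimension zero).

Take for $X_0$ a suitable ball in $X$. Given $X_{t-1}$, the next inner product $e_t$ is determined. Let $W_t=\operatorname{span}(e_1,\dots,e_t)$, let $Y_t$ be the span of the vectors $y,y'$ used so far, and put
$$H_t(c)=\{h\in\mathcal H:\ c\circ h\in W_t\}.$$
Let $X'$ be the set of points of $X_{t-1}$ at which the following conditions hold:

1. $\dim H_t(c)$ takes its least value on $X_{t-1}$;
2. the restriction of $\langle e_t,\cdot\rangle$ to $X_{t-1}$ has nonzero differential, unless this restriction is constant;
3. $Y_t\cap\operatorname{range}U=\{0\}$, unless the method is linear.

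Each condition fails only on the common zero set of some analytic functions. The first two clearly hold somewhere.

For the third, $Y_{t-1}\cap\operatorname{range}U=\{0\}$ by induction. Applying to $U$ a rotation that fixes $Y_{t-1}$ pointwise preserves the previous answers, so small such rotations keep the point in $X_{t-1}$. Since $k+\dim Y_t\le p$, a generic one gives condition 3.

Thus $X'$ is open and has full measure in $X_{t-1}$. If $\langle e_t,\cdot\rangle$ is not constant, apply Fubini's theorem in charts where it is a coordinate. In either case, some component of one of its level sets in $X'$ meets $S$ in positive measure. We take this component as $X_t$.

The polynomial $f_*$ is constant on $X_q$. By (1.2), $c$ takes finitely many values on $S\cap X_q$. By analyticity, $c$ is constant on $X_q$. Fix $x=(c,U)\in S\cap X_q$.

(b) *The equations for $c$.* For $e\in W_q$, let $\bar A\in\mathbb R^{p\times k}$ and $\bar F\in\mathbb R^{k\times k}$ be the coefficient matrices of $\pi e$. The gradient of $\langle e,\cdot\rangle$ with respect to $U$ is $\bar A+2U\bar F$, and the columns of $\bar A$ lie in $Y_q$. By condition 3, or because $\bar F=0$, this gradient vanishes at $x$ if and only if $\pi e=0$.

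In that case $e=c\circ h$ by (3.1). The identity $\langle c'\circ h,(c',U')\rangle=0$ holds on all of $X$. Differentiating it shows that the differential of $\langle e,\cdot\rangle$ at $x$ is
$$(\xi,\dot U)\mapsto-\langle\xi\circ h,x\rangle .\tag{3.3}$$

Let $D_t\subset P_k$ be the projection of the tangent space of $X_t$ at $x$ on the $c$-coordinates. A form vanishes on $D_t$ exactly when it is the differential of an element of $W_t$ with zero $U$-gradient. Hence
$$D_t=\{\xi\in P_k:\ \langle\xi\circ h,x\rangle=0\text{ for all }h\in H_t(c)\}.$$
We have $D_0=P_k$ and $D_q=\{0\}$, and each step lowers the dimension by at most one. Let $t_1<\dots<t_k$ be the steps that lower it. Choose $h_j\in H_{t_j}(c)$ such that $\omega_j$ does not vanish on $D_{t_j-1}$. Then the $\omega_j$ are independent and $T_j=D_{t_j-1}$.

With prescribed test vectors, $W_t$ splits according to the test vector, and so does $H_t(c)$. Thus $h_j$ can be chosen in the stated form.

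(c) *The count.* By condition 1, $h_j$ extends to an analytic function $h_j(x')\in H_{t_j}(c')$ of $x'=(c',U')\in X_{t_j-1}$ near $x$. Differentiate the relation $c'\circ h_j(x')\in W_{t_j}$ along a tangent vector that projects to $\xi\in T_j$. We obtain
$$\xi\circ h_j+c\circ\dot h_j\in W_{t_j},$$
so that $\pi(T_j\circ h_j)\subset\pi W_q$. Moreover, $W_q\cap\ker\pi$ contains the $k$ elements $c\circ h_j$, which are independent by (3.3). Since $q\ge\dim W_q$, (3.2) follows. □

**Lemma 3.** *Let $K$ be a finite-dimensional real space of polynomials satisfying $F(w,z)=-F(z,w)$. If its span over $\mathbb R(z)$ has dimension at most $L$, then $\dim K\le L(L+1)/2$.*

**Proof.** We use induction on $L$ and may assume $K\ne\{0\}$. Choose $F_0\in K$ and $z_0\in\mathbb R$ with $F_0(z_0,\cdot)\ne0$. Specialization does not increase rank, so the map $F\mapsto F(z_0,\cdot)$ has rank at most $L$ on $K$. Every $F$ in its kernel satisfies $F(z,z_0)=0$, whereas $F_0(z,z_0)\neq0$. The span of the kernel over $\mathbb R(z)$ therefore has dimension at most $L-1$. Thus $\dim K\le L+L(L-1)/2$. □

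**Theorem 4.** *Let a method of cost $q$ be exact on a set of positive measure.*

(a) *If $p\ge k^2/(r+1)+2k$, then*
$$q\ge\frac12\left(\frac{k^2}{r+1}+k\right).$$

(b) *If the method is linear, then for every $p\ge k$,*
$$q\ge\frac{(k+1)^2}{2r}+\frac{k-1}2 .$$

**Proof.** In case (a) we may assume $p\ge k+2q$, since otherwise the bound is immediate. Apply Lemma 2. Reducing the second component of $h_j$ modulo $c(w)$ changes neither $\omega_j$ nor $\pi(\xi\circ h_j)$, so we assume that it has degree less than $k$ in $w$.

We regard the $h_j$ as vectors of polynomials in $z$ of degree less than $r$. They are independent over $\mathbb R$, because the $\omega_j$ are. A subspace of dimension $\rho$ over $\mathbb R(z)$ contains at most $\rho r$ such vectors independent over $\mathbb R$, since it projects injectively on some $\rho$ coordinates.

Put $d=r+1$ in case (a) and $d=r$ in case (b), and let $L=\lfloor k/d\rfloor$. By the last observation, there are indices $j_l\le(l-1)r+1$ such that $h_{j_1},\dots,h_{j_L}$ are independent over $\mathbb R(z)$. The space $S_l=T_{j_l}\cap P_{k-r+1}$ has dimension at least $k+1-lr$. The sums
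$$\sum_{l=1}^L\xi_l(z)h_{j_l},\qquad \xi_l\in S_l,$$
thus form a space of dimension at least $\sum_{l=1}^L(k+1-lr)$. Their degrees are less than $k$, so no reduction modulo $c$ takes place.

The map $(a,b)\mapsto(a,\,b(z,w)+b(w,z))$ sends this space into the sum in (3.2). In case (b) it is injective. In case (a) its kernel has dimension at most $\sum_{l=1}^Ll$ by Lemma 3. Write $k+1=Ld+\varepsilon$ with $1\le\varepsilon\le d$. In both cases
$$q\ge k+\sum_{l=1}^L(k+1-ld)=\frac{(k+1)^2}{2d}+\frac{k-1}2+\frac{\varepsilon(d-\varepsilon)}{2d}.$$
This gives (b). It gives (a) because $2k+1\ge r+1$. □

For $r=1$, bound (b) is $k(k+3)/2$, the cost of the ($s$-$\beta$)-algorithm, in agreement with [10].

## 4. The sharp constant for prescribed test vectors

Consider a method with prescribed test vectors that is exact on a set of positive measure. After a linear change of the variable $U$, which preserves null sets and (1.2), we may assume that $y_1,\dots,y_p$ is the canonical basis. Take $x$ and $h_j=f_jy_{l(j)}$ from Lemma 2, and put
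$$I_l=\{j:\ l(j)=l\},\qquad Z_l=\sum_{j\in I_l}\pi(f_jT_j)\subset P_k .$$
The $f_j$ with $j\in I_l$ are independent, so $|I_l|\le r$. Inequality (3.2) becomes
$$q\ge k+\sum_l\dim Z_l.\tag{4.1}$$
For a nonempty subset $B$ of one of the $I_l$, define
$$\nu(B)=\sum_{l=1}^p\min\bigl\{\#\{j\in I_l:\ j<\min B\},\ r+1-|B|\bigr\}.$$

We need three lemmas. The first two bound $\dim Z_l$ in terms of $\nu$, and the third sums these bounds. In the first two, spaces of polynomials are taken over $\mathbb C$.

**Lemma 5.** *Let $n\le r$, and let $\Lambda\subset\mathbb C(z)^n$ be a subspace of dimension $\sigma$ over $\mathbb C(z)$. Suppose that $\Lambda$ contains a vector whose entries are independent over $\mathbb C$. Then $\{1,\dots,n\}$ has a partition into $\sigma$ nonempty blocks $B$ such that, for all subspaces $F_1,\dots,F_n$ of $P_r$,*
$$\dim_{\mathbb C}\bigl(\Lambda\cap(F_1\times\dots\times F_n)\bigr)\le\sum_B\min\{\dim F_{\min B},\ r+1-|B|\}.$$

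**Proof.** The coordinate forms $\chi_1,\dots,\chi_n$ on $\Lambda$ are independent over $\mathbb C$ and span $\Lambda^*$ over $\mathbb C(z)$. Let $i_1<\dots<i_\sigma$ be the indices at which their span over $\mathbb C(z)$ grows. Let $V_t$ be the span over $\mathbb C(z)$ of $\chi_{i_1},\dots,\chi_{i_t}$, with $V_0=\{0\}$.

For each $i$, choose
$$\chi_i'\in\chi_i+\operatorname{span}_{\mathbb C}(\chi_1,\dots,\chi_{i-1})$$
lying in $V_t$ with $t$ as small as possible, and put $i$ in the block $B_t$. Then $t\ge1$ and $\min B_t=i_t$. For $i\in B_t$ write $\chi_i'\equiv\gamma_i\chi_{i_t}$ modulo $V_{t-1}$, with $\gamma_i\in\mathbb C(z)$. These $\gamma_i$ are independent over $\mathbb C$, since a relation would contradict the minimality of $t$ for its largest index.

Filter $\Lambda\cap\prod F_i$ by the annihilators of $V_0,\dots,V_\sigma$. The form $\chi_{i_t}$ identifies the $t$th quotient with a subspace $E\subset F_{i_t}$. For $i\in B_t$ we have $\gamma_iE\subset P_r$, because $\chi_i'$ is a combination of coordinates with constant coefficients.

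Suppose $E\ne\{0\}$. Its nonzero elements have $\dim E$ distinct degrees. Those of $\operatorname{span}_{\mathbb C}\{\gamma_i:i\in B_t\}$ have $|B_t|$ distinct degrees, the degree of a fraction being that of its numerator minus that of its denominator. The sum of these two sets of integers has at least $\dim E+|B_t|-1$ elements and lies in $\{0,\dots,r-1\}$. Hence $\dim E\le r+1-|B_t|$. This also holds if $E=\{0\}$, and summing over $t$ proves the lemma. □

The $f_j$ may depend on the data, so we cannot assume that the data are generic with respect to them. However, they have only $kr$ coefficients. The next proof counts parameters for many elements of the annihilator of $Z_l$ at once, which makes these $kr$ coefficients negligible.

**Lemma 6.** *If $r\le\sqrt k$, each nonempty $I_l$ has a partition into blocks $B$ such that*
$$\dim Z_l\ge\sum_B\bigl(k-\nu(B)\bigr)-6r^2\sqrt k .$$

**Proof.** (a) *The annihilator.* The roots $\lambda_1,\dots,\lambda_k$ of $c$ are distinct, so $u_i=\sum_t\lambda_t^iv_t$ with $v_t\in\mathbb C^p$. The $pk$ entries of the $v_t$ are algebraically independent over $\mathbb K_0=\mathbb Q(\lambda_1,\dots,\lambda_k)$.

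For a vector polynomial $a$, define $\hat a\in\mathbb C^k$ by $\hat a_t=a(\lambda_t)^{\mathrm T}v_t$. Then $\omega_j(\xi)=\sum_t(\hat h_j)_t\,\xi(\lambda_t)$, so the $\hat h_j$ are independent. We identify a polynomial modulo $c$ with its values at the roots, and multiply vectors of $\mathbb C^k$ componentwise.

Fix one nonempty set $I_l=\{j_1<\dots<j_n\}$, and write $Z=Z_l$, $g_i=f_{j_i}$ and $g=(g_1,\dots,g_n)^{\mathrm T}$. Let $\mathcal A$ be the complex space of $p\times n$ polynomial matrices $A=(a_1,\dots,a_n)$ such that, for all $i$,
$$a_i\in\operatorname{span}\{h_j:\ j<j_i\},\tag{4.2}$$
$$g_1\hat a_i=g_i\hat a_1.\tag{4.3}$$

A vector $\psi\in\mathbb C^k$ annihilates $Z$ if and only if $g_i\psi=\hat a_i$ for all $i$, with $a_i$ as in (4.2). These $a_i$ are unique and satisfy (4.3). The kernel of $\psi\mapsto A$ consists of vectors supported on the zeros of $g_1$. Therefore
$$\dim\mathcal A\ge k-\dim Z-r.\tag{4.4}$$

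(b) *Independent copies.* Let $\mathbb K_1$ be generated over $\mathbb K_0$ by the coefficients of $f_1,\dots,f_k$. Its transcendence degree over $\mathbb K_0$ is at most $kr$.

The space $\mathcal A$ has a basis defined over $\mathbb K_1(v_1,\dots,v_k)$. Put $N=\lceil\sqrt k/r\rceil$. Choose $A_1,\dots,A_N\in\mathcal A$ whose coordinates in this basis are jointly algebraically independent over that field. Let $\Omega$ be generated over $\mathbb K_1$ by the entries of the $v_t$ and the coefficients of the $A_\tau$. Then
$$\operatorname{trdeg}(\Omega/\mathbb K_0)\ge pk+N\dim\mathcal A.\tag{4.5}$$
We shall bound this degree from above by adjoining the $A_\tau$ first and the $v_t$ last.

Let $M_\tau\subset\mathbb C(z)^p$ be the span over $\mathbb C(z)$ of the vectors $g_1a_i-g_ia_1$ formed from $A_1,\dots,A_\tau$, with $M_0=\{0\}$. Put $\rho_\tau=\dim M_\tau-\dim M_{\tau-1}\le n-1$ and $\rho=\dim M_N$.

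Choose $\rho$ independent vectors among these generators. They form a matrix with a nonzero $\rho\times\rho$ minor of degree at most $2r\rho$. The loss of rank at a point is at most the order of vanishing of this minor. Hence the ranks at $\lambda_1,\dots,\lambda_k$ add up to at least $\rho(k-2r)$. By (4.3), the value of each generator at $\lambda_t$ annihilates $v_t$. It follows that
$$\operatorname{trdeg}\bigl(\Omega/\mathbb K_1(A_1,\dots,A_N)\bigr)\le pk-(k-2r)\sum_\tau\rho_\tau.\tag{4.6}$$

(c) *The parameters of one copy.* Fix $\tau$. Choose a set $R$ of $\dim M_\tau\le Nr$ coordinates on which $M_\tau$ projects injectively. Adjoin to $\mathbb K_1(A_1,\dots,A_{\tau-1})$ the coefficients in the rows $R$ of $A_\tau$, and call the resulting field $\mathbb K$. At most $Nr^3$ numbers have been adjoined. Let
$$\Xi=\{\mu\in\mathbb C(z)^n:\ g^{\mathrm T}\mu=0,\ A_\tau\mu\in M_{\tau-1}\}.$$
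The matrix $A_\tau$ maps the hyperplane $g^{\mathrm T}\mu=0$ into $M_\tau$, and the induced map to $M_\tau/M_{\tau-1}$ is onto. So the annihilator $\Lambda$ of $\Xi$ has dimension $\rho_\tau+1$, and it contains $g$.

On that hyperplane, the condition $A_\tau\mu\in M_{\tau-1}$ can be tested on the rows $R$. Thus $\Xi$ has a basis over $\mathbb K(z)$. For $\mu$ in this basis, $A_\tau\mu$ is the unique element of $M_{\tau-1}$ with the given rows $R$, so its entries also lie in $\mathbb K(z)$.

These values of $A_\tau\mu$, together with (4.2), place $A_\tau$ in an affine space defined over $\mathbb K$. The direction of this space consists of the matrices whose row $l'$, for each $l'$, belongs to
$$\Lambda\cap\prod_{i=1}^n\operatorname{span}\{f_j:\ j\in I_{l'},\ j<j_i\}.$$
The partition in Lemma 5 depends only on $\Lambda$, so it serves for all rows. It gives a partition $\mathcal B_\tau$ of $I_l$ into $\rho_\tau+1$ blocks with
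$$\operatorname{trdeg}\bigl(\mathbb K_1(A_1,\dots,A_\tau)/\mathbb K_1(A_1,\dots,A_{\tau-1})\bigr)\le Nr^3+\sum_{B\in\mathcal B_\tau}\nu(B).\tag{4.7}$$

(d) *Comparison.* From (4.5)–(4.7),
$$N\dim\mathcal A\le kr+\sum_{\tau=1}^N\Bigl(Nr^3+\sum_{B\in\mathcal B_\tau}\nu(B)-\rho_\tau(k-2r)\Bigr).$$
Take the $\tau$ with the largest term, divide by $N$, and use (4.4). We get
$$\dim Z\ge\sum_{B\in\mathcal B_\tau}\bigl(k-\nu(B)\bigr)-\Bigl(\frac{kr}N+Nr^3+2r^2+r\Bigr).$$
Since $\sqrt k/r\le N\le2\sqrt k/r$, the last bracket is at most $6r^2\sqrt k$. □

**Lemma 7.** *For every partition $\mathcal B$ of $\{1,\dots,k\}$ that refines the sets $I_l$,*
$$\sum_{B\in\mathcal B}\bigl(k-\nu(B)\bigr)\ge\frac{k^2}{r+1}.$$

**Proof.** The number $k-\nu(B)$ counts the indices $j$ such that $j\ge\min B$, or $j$ is not among the first $r+1-|B|$ elements of $I_{l(j)}$. A block $B'$ contributes all its elements to this count if $\min B'\ge\min B$. Otherwise it contributes at least $(|B|+|B'|-r-1)_+$ elements. Adding the contributions of $(B,B')$ and $(B',B)$, and noting that each diagonal term below is at most $|B|$, we obtain
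$$\sum_B\bigl(k-\nu(B)\bigr)\ge\sum_{B,B'}\frac{\min(|B|,|B'|)+(|B|+|B'|-r-1)_+}{2}.$$

For $1\le i\le r+1$, let $n_i$ be the number of blocks of size at least $i$. Then $\sum n_i=k$, and the right side equals
$$\frac12\sum_{i=1}^{r+1}\bigl(n_i^2+n_in_{r+2-i}\bigr)=\frac14\sum_{i=1}^{r+1}(n_i+n_{r+2-i})^2 .$$
By the Cauchy–Schwarz inequality this is at least $(2k)^2/(4(r+1))$. □

**Theorem 8.** *If a method of cost $q$ with prescribed test vectors is exact on a set of positive measure, then*
$$q\ge\frac{k^2}{r+1}-6r^2k^{3/2}.$$
*Consequently, if $k\to\infty$ and $r=o(k^{1/6})$, the least cost of such a method is $(1+o(1))\,k^2/(r+1)$, uniformly in $p\ge k$.*

**Proof.** For $r>\sqrt k$ the right side is negative. Otherwise apply Lemma 6 to the nonempty sets $I_l$, of which there are at most $k$, and use (4.1) and Lemma 7. The matching upper bound is Property 1. □

The assumption on the test vectors cannot be removed when $r\ge2$.

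**Example 9.** Fix $r\ge2$ and put $\delta=(r-1)/(2r(r+1))$. For large $k$ choose $d=\delta k+O(1)$ such that $k-d=mr$ with $m$ an integer. Let $D=d+r-1$, so that $D+m\le k\le p$. Write $c=c'+z^dc''$, where $c'\in P_d$ and $c''$ is monic of degree $mr$. We construct a linear method in three steps, starting from the canonical basis $y_1,\dots,y_p$.

First, evaluate the first $D+m$ components of $u_0,\dots,u_{D-1}$, at cost $D(D+m)$. For almost every $x$, these determine unique vectors
$$\tilde y_l\in y_{D+l}+\operatorname{span}(y_1,\dots,y_D),\qquad 1\le l\le m,$$
orthogonal to $u_0,\dots,u_{D-1}$.

Second, put $\tilde\varphi_l(f)=(\tilde y_l,u(z^df))$. For $i<r$ we have $z^ic'\in P_D$, and hence $\tilde\varphi_l(z^ic'')=0$. The $mr\times mr$ matrix $(\tilde\varphi_l(z^{i+j}))$ is rational in $x$.

To see that this matrix is regular almost everywhere, let the first $D$ rows of $U$ be $(I_D,0)$, and let row $D+l$ represent the form (2.1). That form vanishes on $P_D$, so $\tilde y_l=y_{D+l}$. The matrix then has ones on its antidiagonal and zeros above it. The count in Property 1 used only regularity, so the algorithm of Section 2 finds $c''$ at cost at most $(k-d)^2/(r+1)+2k$.

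Third, evaluate the first $d$ components of $u(z^dc'')=-u(c')$. They determine $c'$, since the leading $d\times d$ block of $U$ is known and almost everywhere regular.

The method is exact almost everywhere, and its cost is at most
$$\left(\delta^2+\frac{\delta(1-\delta)}r+\frac{(1-\delta)^2}{r+1}\right)k^2+O(k)\le\left(\frac1{r+1}-\delta^2\right)k^2+O(k).$$

**Remarks.** (1) By Fubini's theorem, a jointly measurable randomized method whose cost is below the applicable bound fails with probability one for almost every $x$. Since any set of positive measure is allowed, the bounds persist if one considers only convergent iterations, or only data near a well-conditioned problem.

(2) The bounds also limit the one-cycle estimate behind [8, Theorem 6]. Suppose that $f_*$ is unchanged when all the $u_i$ are multiplied by a positive number, as for MPE, RRE and MMPE. If the cost is below the applicable bound, then $\hat s\ne s$ for almost every $x$. When $s_0$ tends to $s$ along the corresponding ray, the ratio $\|\hat s-s\|/\|s_0-s\|$ and the normalized Gram determinant of [8] both remain constant and positive. Thus $\|\hat s-s\|=O(\|s_0-s\|^2)$ fails under their determinant condition, even for affine $G$.

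(3) Consider a transpose-free Krylov solver for $I-J$ that applies the matrix $k+r-1$ times to vectors of the Krylov space of $u_0$, and takes its coefficients from inner products. It is a method in our sense. For IDR with $m$ test vectors, $r$ is about $k/m$. Under the dimension assumption of Theorem 4(a), its $O(mk)$ inner products are therefore of optimal order for that number of matrix-vector products.

(4) Our cost is the number of scalars extracted from long vectors. We make no claim about the total arithmetic or the stability of the algorithms above. For unrestricted methods in large dimension and fixed $r\ge2$, the best constant in front of $k^2$ lies between $1/(2(r+1))$ and $1/(r+1)-\delta^2$. We have not determined it, nor whether the asymptotic statement of Theorem 8 extends to all $r=o(k)$.

## References

[1] C. Brezinski, Généralisations de la transformation de Shanks, de la table de Padé et de l'ε-algorithme, *Calcolo* **12** (1975) 317–360.

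[2] S. Cabay and L.W. Jackson, A polynomial extrapolation method for finding limits and antilimits of vector sequences, *SIAM J. Numer. Anal.* **13** (1976) 734–752.

[3] A.M. Childs, S.-H. Hung and T. Li, Quantum query complexity with matrix-vector products, arXiv:2102.11349, 2021.

[4] D. Coppersmith, Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm, *Math. Comp.* **62** (1994) 333–350.

[5] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[6] R.P. Eddy, Extrapolating to the limit of a vector sequence, in: P.C.C. Wang, Ed., *Information Linkage between Applied Mathematics and Industry* (Academic Press, New York, 1979) 387–396.

[7] V. Faber and T. Manteuffel, Necessary and sufficient conditions for the existence of a conjugate gradient method, *SIAM J. Numer. Anal.* **21** (1984) 352–362.

[8] K. Jbilou and H. Sadok, Some results about vector extrapolation methods and related fixed-point iterations, *J. Comput. Appl. Math.* **36** (1991) 385–398.

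[9] E.W. Purcell, The vector method of solving simultaneous linear equations, *J. Math. and Phys.* **32** (1953) 180–183.

[10] M.O. Rabin, Solving linear equations by means of scalar products, in: *Complexity of Computer Computations* (Plenum, New York, 1972) 11–20.

[11] C. Rashtchian, D.P. Woodruff and H. Zhu, Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems, arXiv:2006.14015, 2020.

[12] A. Sidi, W.F. Ford and D.A. Smith, Acceleration of convergence of vector sequences, *SIAM J. Numer. Anal.* **23** (1986) 178–196.

[13] P. Sonneveld and M.B. van Gijzen, IDR($s$): a family of simple and fast algorithms for solving large nonsymmetric systems of linear equations, *SIAM J. Sci. Comput.* **31** (2008) 1035–1062.

[14] J.F. Traub and H. Woźniakowski, On the optimal solution of large linear systems, *J. ACM* **31** (1984) 545–559.

[15] M.-C. Yeung and T.F. Chan, ML($k$)BiCGSTAB: a BiCGSTAB variant based on multiple Lanczos starting vectors, *SIAM J. Sci. Comput.* **21** (1999) 1263–1290.
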